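# Sharp Bounds on the Number of Scale Regimes in Second-Order Asymptotic Optimality Conditions without Derivability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order Dubovitskii–Milyutin condition of Khan and Tammer in set-valued optimization assumes asymptotic derivability, and it fails without that assumption. It survives if the admissible step sizes are divided into regimes and each regime is tested separately. We determine how many regimes are needed when the ordering cones are solid and the profile maps have the Aubin property. If the boundaries of the epigraphs lie in algebraic hypersurfaces of total degree $d$, the worst-case number is $(3+o(1))(d/\pi)^{2/3}$. The upper bound holds in all normed spaces and for arbitrary constraint sets, and a scalar problem in three variables attains it to within two. If instead the objective is not assumed algebraic, and the only constraint is a closed semialgebraic subset of $\mathbb R^n$ given by $s$ polynomials of degree at most $d$, the worst-case number in a nonzero direction has order $d^{2(n-1)/3}$, for fixed $n\ge2$ and $s\ge10$. Without algebraic assumptions, continuum many regimes can be necessary.

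**Keywords.** Set-valued optimization, second-order asymptotic derivatives, asymptotic derivability, Aubin property, Newton polygon, semialgebraic sets, lower bounds.

**Mathematics Subject Classification:** 90C29, 90C46, 49J53, 14P10.

## 1 Introduction

Consider real normed spaces $X,Y,Z$, a nonempty set $Q_0\subset X$, and maps $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$. The spaces $Y$ and $Z$ are ordered by proper, pointed, closed, convex cones $C$ and $D$ with nonempty interior. We study local weak minimizers of

$$(P_0)\quad \operatorname{Min}F(x)\quad\text{subject to}\quad x\in Q_0,$$
$$(P_1)\quad \operatorname{Min}F(x)\quad\text{subject to}\quad x\in Q_0,\ \ G(x)\cap-D\neq\emptyset .$$

Asymptotic second-order cones go back to Penot [16] and to Cambini, Martein and Vlach [2]; see also the survey [5]. They describe a set along points $\bar x+r\bar u+\rho x$, where $\rho$ is much smaller than $r$ and much larger than $r^2$. Building on the first-order theory of Isac and Khan [8], Khan and Tammer [10] used them to express optimality as the empty intersection of three sets, computed separately from $F$, $G$ and $Q_0$. The three computations may involve different step sizes $(r,\rho)$. The assumption that the epigraphs are *asymptotically derivable* is what allows one choice to serve for all three.

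This assumption is restrictive, and it cannot simply be deleted. Let $c>0$ and minimize $x_2-|x_1|^{3/2}$ subject to $x_2\ge c|x_1|^{3/2}$. The origin is a minimizer exactly when $c\ge1$, yet in the direction $(1,0)$ the intersection in [10] is nonempty for every $c$. If we test the three regimes $\rho\gg r^{3/2}$, $\rho\sim r^{3/2}$ and $\rho\ll r^{3/2}$ separately, we obtain precisely the condition $c\ge1$. It is therefore natural to ask for the least number $\nu$ of regimes that makes the condition valid. In these terms, the result of [10] says that derivability gives $\nu=1$.

Later work has developed second-order conditions under constraint qualifications for set-valued problems [11, 17], and has combined asymptotic cones with parabolic tangent sets for set-constrained problems [15]. Parabolic tangent sets of analytic and semialgebraic sets are studied in [13, 14]. We know of no earlier bounds on $\nu$ in the absence of derivability.

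We keep the Aubin property of the profile maps and obtain three results.

* If the boundaries of the epigraphs lie in algebraic hypersurfaces of total degree $d\ge2$, the largest possible $\nu$ lies between $2J(d-2)+1$ and $2J(d)+1$. Here $J$ is an explicit arithmetic function with $J(d)\sim\frac32(d/\pi)^{2/3}$. The upper bound depends neither on the dimensions nor on $Q_0$.
* For $(P_0)$ with $\bar u\ne0$ and a closed set $Q_0\subset\mathbb R^n$ given by $s$ polynomials of degree at most $d$, the largest possible $\nu$ has order $d^{2(n-1)/3}$, for fixed $n\ge2$ and $s\ge10$.
* For a Lipschitz problem defined with logarithms, $\nu$ is the cardinality of the continuum.

The lower bounds apply to every way of grouping the step sizes, and not only to groupings by powers of $r$.

Several tools are classical. Finiteness of the set of relevant exponents is to be expected from Newton–Puiseux theory, and the exponent $2/3$ comes from Jarník's count of the edges of a convex lattice polygon [9]. We use the scalarizing function of Gerth and Weidner [4], and the idea behind the Euclidean distance degree [3] of eliminating the nearest point from the critical equations. Chains of equations are a familiar source of large Łojasiewicz exponents (cf. [12]). Here we need many *different* exponents, and we obtain them by encoding the digits of a fraction in such a chain.

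Five sections follow. Section 2 introduces regimes and the associated cones. Section 3 proves derivability along suitable regimes, and Section 4 derives the optimality conditions and the upper bounds. Section 5 contains the lower bounds, and Section 6 some closing comments.

## 2 Preliminaries

For positive sequences we write $a_j\ll b_j$ if $a_j/b_j\to0$, and $a_j\sim b_j$ if $a_j/b_j\to1$. Finitely many terms of a sequence are always disregarded.

**Definition 2.1.** A *scale* is a sequence $(r_j,\rho_j)$ of pairs of positive numbers with $r_j\to0$ and $r_j^2\ll\rho_j\ll r_j$. A *regime* is a nonempty set $\Sigma$ of scales. Given a subset $S$ of a normed space $E$ and $\bar p,w\in E$, consider the condition

$$\bar p+r_jw+\rho_jz_j\in S\quad\text{for all large } j. \tag{1}$$

1. $T_\Sigma(S,\bar p,w)$ is the set of $z$ such that (1) holds for some scale in $\Sigma$ and some $z_j\to z$.
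2. $K_\Sigma(S,\bar p,w)$ is the set of $z$ such that, for every scale in $\Sigma$, (1) holds for some $z_j\to z$.
3. $I_\Sigma(S,\bar p,w)$ is the set of $z$ such that (1) holds for every scale in $\Sigma$ and every $z_j\to z$.

We call $S$ *$\Sigma$-derivable* at $(\bar p,w)$ if the first two sets coincide.

If $\Sigma$ consists of all scales, the substitution $t_j=\rho_j/r_j$ gives the cones $\widetilde T^2,\widetilde K^2,\widetilde{IT}^2$ and the asymptotic derivability of [10].

**Definition 2.2.** A family of regimes is *complete* if every scale has a subsequence $(r_j,\rho_j)$ such that $(r_j,c\rho_j)$ belongs to a member of the family for some constant $c>0$.

Every partition of the set of scales is complete. For any complete family, $\widetilde T^2(S,\bar p,w)$ is the union of the positive multiples of the sets $T_\Sigma(S,\bar p,w)$, so no asymptotic tangent direction is lost.

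Let $\Gamma=\{\gamma_1<\dots<\gamma_N\}\subset(1,2)$, and put $\gamma_0=1$ and $\gamma_{N+1}=2$. We denote by $\mathcal R(\Gamma)$ the family of the $2N+1$ regimes

$$W_l=\{r_j^{\gamma_{l+1}}\ll\rho_j\ll r_j^{\gamma_l}\}\quad(0\le l\le N),\qquad V_l=\{\rho_j\sim r_j^{\gamma_l}\}\quad(1\le l\le N).$$

**Remark 2.1.** These families have the following properties.

(a) $\mathcal R(\Gamma)$ is complete. To see this, pass to a subsequence along which all ratios $\rho_j/r_j^{\gamma_l}$ converge in $[0,\infty]$.

(b) Each member is closed under taking subsequences and under replacing $r_j$ by $r_j'\sim r_j$. Together with $(r_j,\rho_j)$ and $(r'_j,\rho'_j)$, it contains

$$\big(r_j^{1-\theta_j}(r_j')^{\theta_j},\ \rho_j^{1-\theta_j}(\rho_j')^{\theta_j}\big)\quad\text{for all choices of }\theta_j\in[0,1]. \tag{2}$$

(c) If $\Gamma\subset\Gamma'$, each member of $\mathcal R(\Gamma')$ is contained in a member of $\mathcal R(\Gamma)$.

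The *weight* of a finite set $\Gamma\subset\mathbb Q\cap(1,2)$ is the sum of the numerators of its elements, written in lowest terms. Let $J(d)$ be the largest cardinality of a set of weight at most $d$.

There are $\varphi(a)/2$ reduced fractions in $(1,2)$ with numerator $a\ge3$, where $\varphi$ is Euler's function, and none with a smaller numerator. Since $\sum_{a\le A}\varphi(a)\sim3A^2/\pi^2$ (see [6]), the set $\Gamma_A$ of those with numerator at most $A$ satisfies, by partial summation,

$$|\Gamma_A|\sim\frac{3A^2}{2\pi^2},\qquad \operatorname{weight}(\Gamma_A)\sim\frac{A^3}{\pi^2}. \tag{3}$$

The value $J(d)$ is attained by taking the smallest numerators first, and deleting a fraction lowers the weight by at least three. Hence

$$J(d)\sim\tfrac32(d/\pi)^{2/3},\qquad 0\le J(d)-J(d-2)\le1. \tag{4}$$

We now turn to the optimization problems. A pair $(\bar x,\bar y)$ with $\bar x$ feasible and $\bar y\in F(\bar x)$ is a *local weak minimizer* if $F(x)\cap(\bar y-\operatorname{int}C)=\emptyset$ for all feasible $x$ near $\bar x$. The profile maps are $F_+=F+C$ and $G_+=G+D$, and their graphs are $\operatorname{epi}F$ and $\operatorname{epi}G$. The map $F_+$ has the *Aubin property* around $(\bar x,\bar y)$ if there are $L>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ with

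$$F_+(x)\cap V\subset F_+(x')+L\|x-x'\|B_Y\qquad\text{for all }x,x'\in U,$$

where $B_Y$ is the closed unit ball.

Fix $\bar z\in G(\bar x)$ and a direction $(\bar u,\bar v,\bar w)\in X\times Y\times Z$. Tangent sets and derivability will always refer to $(\bar x,\bar u)$ for $Q_0$, to $((\bar x,\bar y),(\bar u,\bar v))$ for $\operatorname{epi}F$, and to $((\bar x,\bar z),(\bar u,\bar w))$ for $\operatorname{epi}G$. Let $D_\Sigma F_+$ and $D_\Sigma G_+$ be the maps with graphs $T_\Sigma(\operatorname{epi}F)$ and $T_\Sigma(\operatorname{epi}G)$. For a set-valued map $H$, put $H[A]^-=\{x\mid H(x)\cap A\ne\emptyset\}$. Finally, $IT(A,\bar v)$ is the set of $y$ such that $\bar v+t_jy_j\in A$ for large $j$ whenever $t_j\to0^+$ and $y_j\to y$.

**Definition 2.3.** A regime $\Sigma$ is *valid* if

$$D_\Sigma F_+[IT(-\operatorname{int}C,\bar v)]^-\ \cap\ D_\Sigma G_+[I_\Sigma(-D,\bar z,\bar w)]^-\ \cap\ T_\Sigma(Q_0)=\emptyset. \tag{5}$$

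For $(P_0)$ the middle set is omitted. We denote by $\nu$ the least cardinality of a complete family of valid regimes.

For the regime of all scales, (5) is the condition of [10, Theorem 4.4]. We have written it with $G_+$, and with the directions $\bar v,\bar w$ in the cones of the image spaces.

A *polynomial* on a normed space is a finite sum of continuous multilinear forms restricted to the diagonal, constants included. A nonzero polynomial does not vanish identically on any ball. We say that $S$ has *boundary degree at most $d$* at $\bar p$ if a nonzero polynomial of degree at most $d$ vanishes on the boundary of $S$ near $\bar p$. For a semialgebraic set one may take the product of the nonzero polynomials describing it.

## 3 Derivability along Regimes

Both upper bounds rest on the following lemma.

**Lemma 3.1.** *Let $E$ be a normed space. Let $\psi(r,z)$ be a continuous real function of $0<r<\delta$ and $\|z\|<\delta$ that is $1$-Lipschitz in $z$. Suppose that $P(r,z,\psi(r,z))=0$ identically, where $P$ is a nonzero polynomial of degree at most $d$ on $\mathbb R\times E\times\mathbb R$. Then there is $\Gamma\subset\mathbb Q\cap(1,2)$ of weight at most $d$ such that, for each $\Sigma\in\mathcal R(\Gamma)$ and $z\in E$, the limit*

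$$\ell_\Sigma(z)=\lim_j\psi(r_j,\rho_jz)/\rho_j\in[-\infty,\infty]$$

*exists and is the same for all scales in $\Sigma$.*

*Proof.* Write $P=\sum_{(i,k)\in\mathcal S}r^iP_{ik}(z,\lambda)$, where each $P_{ik}$ is nonzero and homogeneous of degree $k$. Let $\Gamma$ be the set of breakpoints in $(1,2)$ of the concave piecewise affine function

$$\mu(\gamma)=\min_{(i,k)\in\mathcal S}(i+\gamma k).$$

Let $\mu(\gamma)=i_l+\gamma k_l$ on $[\gamma_l,\gamma_{l+1}]$. Then $k_{l-1}>k_l$ and $i_l-i_{l-1}=\gamma_l(k_{l-1}-k_l)$. Thus $\gamma_l$ is rational, and $i_l-i_{l-1}$ is a positive multiple of its numerator. The weight of $\Gamma$ is therefore at most $i_N-i_0\le d$.

Take a scale in $W_l$ and a pair $(i,k)\in\mathcal S$ other than $(i_l,k_l)$. We claim that $r_j^{i-i_l}\rho_j^{k-k_l}\to0$. If $k=k_l$, this holds because $i>i_l$. If $k>k_l$, the expression is at most $(\rho_j/r_j^{\gamma_l})^{k-k_l}$. If $k<k_l$, it is at most $(r_j^{\gamma_{l+1}}/\rho_j)^{k_l-k}$. This proves the claim.

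For a scale in $V_l$, the same expression tends to $1$ if $i+\gamma_lk=\mu(\gamma_l)$, and to $0$ otherwise. The pairs of the first kind have distinct values of $k$. In either case, then, there is a nonzero polynomial $R$, depending only on the regime $\Sigma$, such that

$$r_j^{-i_l}\rho_j^{-k_l}P(r_j,\rho_jz,\rho_j\lambda)\to R(z,\lambda) \tag{6}$$

for all $(z,\lambda)$ and all scales in $\Sigma$.

Fix $z$ with $R(z,\cdot)\not\equiv0$. If the assertion fails at $z$, there are two scales in $\Sigma$ along which the quotient $\psi(r_j,\rho_jz)/\rho_j$ has limits $\alpha<\alpha'$ in $[-\infty,\infty]$. Choose $\lambda\in(\alpha,\alpha')$ with $R(z,\lambda)\ne0$. By the intermediate value theorem, there is a scale of the form (2) along which the quotient equals $\lambda$. This scale belongs to $\Sigma$, and the left side of (6) vanishes along it. Hence $R(z,\lambda)=0$, a contradiction.

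The points $z$ just considered are dense, and the quotients are $1$-Lipschitz in $z$. The assertion follows for all $z$. $\square$

For an epigraph, the Aubin property and the solidity of the cone allow us to apply the lemma with no increase in degree.

**Proposition 3.1.** *Suppose that $F_+$ has the Aubin property around $(\bar x,\bar y)\in\operatorname{epi}F$, and that $\operatorname{epi}F$ has boundary degree at most $d$ there. For each direction $(\bar u,\bar v)$ there is $\Gamma$ of weight at most $d$ such that $\operatorname{epi}F$ is $\Sigma$-derivable for all $\Sigma\in\mathcal R(\Gamma)$.*

*Proof.* Put $\bar p=(\bar x,\bar y)$ and $w=(\bar u,\bar v)$. If $\bar p$ is interior to $\operatorname{epi}F$, take $\Gamma=\emptyset$. Otherwise choose $e$ with $e+B_Y\subset C$, put $\hat e=(0,e)$, and use the norm $L\|x\|+\|y\|$ on $X\times Y$. For $p,p'$ near $\bar p$, the Aubin property gives

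$$p\in\operatorname{epi}F,\quad\lambda\ge\|p-p'\|\quad\Longrightarrow\quad p'+\lambda\hat e\in\operatorname{epi}F. \tag{7}$$

Define $\phi(p)=\inf\{\lambda\mid p+\lambda\hat e\in\operatorname{epi}F\}$. Then $p+\lambda\hat e\in\operatorname{epi}F$ for every $\lambda>\phi(p)$.

We have $|\phi(p)|\le\|p-\bar p\|$ near $\bar p$. The upper estimate follows from (7). If the lower one failed, then $p+\lambda\hat e\in\operatorname{epi}F$ for some $\lambda$ slightly less than $-\|p-\bar p\|$. Applying (7) to $p+\lambda\hat e$ and $p'+\lambda\hat e$ would give $p'\in\operatorname{epi}F$ whenever $\|p'-p\|\le|\lambda|$, and $\bar p$ would be an interior point.

Applying (7) to $p+\lambda\hat e$ and $p'+\lambda\hat e$ with $\lambda\downarrow\phi(p)$ now shows that $\phi$ is $1$-Lipschitz near $\bar p$. Moreover, $p+\phi(p)\hat e$ is a boundary point of $\operatorname{epi}F$ close to $\bar p$. Let $P_F$ be a nonzero polynomial of degree at most $d$ vanishing at such points. Lemma 3.1 applies to

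$$\psi(r,z)=\phi(\bar p+rw+z),\qquad P(r,z,\lambda)=P_F(\bar p+rw+z+\lambda\hat e).$$

Let $\Sigma$ be one of the resulting regimes and let $z\in T_\Sigma(\operatorname{epi}F)$. Since $\phi$ is Lipschitz and nonpositive on $\operatorname{epi}F$, we have $\ell_\Sigma(z)\le0$. For any scale in $\Sigma$, the points

$$z_j=z+\Big(\max\{0,\psi(r_j,\rho_jz)/\rho_j\}+\tfrac1j\Big)\hat e$$

therefore converge to $z$ and satisfy (1). Thus $z\in K_\Sigma(\operatorname{epi}F)$. $\square$

For a general semialgebraic set we use a distance function instead. Standard facts on semialgebraic sets can be found in [1]. We also need three facts from [7] about the degree of a complex affine variety, understood as the sum of the degrees of its irreducible components:

* the degree of an intersection is at most the product of the degrees;
* taking the closure of a linear image does not increase the degree;
* a proper subvariety of degree at most $\Delta$ lies in the zero set of a nonzero polynomial of degree at most $\Delta$.

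**Proposition 3.2.** *Let $n\ge2$. Let $S\subset\mathbb R^n$ be closed and given by a Boolean combination of sign conditions on polynomials $p_1,\dots,p_s$ of degree at most $d$, where $d\ge1$. For $\bar x\in S$ and $\bar u\ne0$, there is $\Gamma$ of weight at most $2^{s+1}(2d)^{n-1}$ such that $S$ is $\Sigma$-derivable at $(\bar x,\bar u)$ for all $\Sigma\in\mathcal R(\Gamma)$.*

*Proof.* After an affine change of coordinates, $\bar x=0$ and $\bar u=e_1$. Put $m=n-1$ and $S_r=\{z\in\mathbb R^m\mid(r,z)\in S\}$. If $S_r$ is empty for all small $r>0$, all the tangent sets are empty. Otherwise $S_r$ is nonempty for all $r$ in some interval $(0,\delta)$, and we let $\psi(r,z)$ be the Euclidean distance from $z$ to $S_r$. This function is semialgebraic and $1$-Lipschitz in $z$.

*Continuity.* The discontinuity points of $\psi$ form a semialgebraic set of measure zero. By the Lipschitz property, its section at each fixed $r$ is open in $\mathbb R^m$. By Fubini's theorem, the semialgebraic set of those $r$ with a nonempty section contains no interval, so it is finite. After decreasing $\delta$, the function $\psi$ is continuous.

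*An equation for $\psi$.* For $I\subset\{1,\dots,s\}$ put $p_I=\sum_{i\in I}p_i^2$. For $\kappa\in\mathbb N$, consider the complex variety in the variables $(r,\zeta,z,\lambda)$ defined by

$$z=\zeta+\kappa\nabla_\zeta p_I(r,\zeta),\qquad\lambda^2=\sum_{i=1}^m(z_i-\zeta_i)^2. \tag{8}$$

It has dimension $m+1$ and degree at most $\Delta=2(2d)^m$. Hence a nonzero polynomial of degree at most $\Delta$ in the $m+2$ variables $(r,z,\lambda)$ vanishes on it. Taking a real or imaginary part, we obtain a nonzero real polynomial $E_{I,\kappa}(r,z,\lambda)$ that vanishes at all real solutions of (8). Normalize its coefficient vector, and let $E_I\neq0$ be a subsequential limit as $\kappa\to\infty$.

We claim that $P=\prod_IE_I$ vanishes at $(r,z,\psi(r,z))$. Fix $r$. By density and continuity, we may assume that $z$ has a unique nearest point $\zeta\in S_r$. Let $I=\{i\mid p_i(r,\zeta)=0\}$, and choose a closed ball $B$ centered at $\zeta$ on which the other polynomials keep their signs. All zeros of $p_I(r,\cdot)$ in $B$ then belong to $S_r$.

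Let $\zeta_\kappa$ minimize $\frac12|z-\cdot|^2+\kappa p_I(r,\cdot)$ on $B$. Every cluster point of $(\zeta_\kappa)$ is a zero of $p_I(r,\cdot)$ at distance at most $|z-\zeta|$ from $z$. Hence $\zeta_\kappa\to\zeta$. For large $\kappa$ the minimizer is interior, so $(r,\zeta_\kappa,z,|z-\zeta_\kappa|)$ solves (8). Passing to the limit gives $E_I(r,z,\psi(r,z))=0$, as claimed.

*Derivability.* Apply Lemma 3.1, noting that $\deg P\le2^s\Delta$. Let $\Sigma$ be one of the resulting regimes, and let $(\xi,z)\in T_\Sigma(S)$, with scale $(r_j,\rho_j)$ and approximating points $(\xi_j,z_j)$. By Remark 2.1(b), $(r_j+\rho_j\xi_j,\rho_j)\in\Sigma$. Since $\psi(r_j+\rho_j\xi_j,\rho_jz_j)=0$, we get $\ell_\Sigma(z)=0$. For an arbitrary scale $(r_j,\rho_j)\in\Sigma$, the same remark now gives $\psi(r_j+\rho_j\xi,\rho_jz)=o(\rho_j)$. Hence $(\xi,z)\in K_\Sigma(S)$. $\square$

## 4 Optimality Conditions without Asymptotic Derivability

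Throughout this section, $(\bar x,\bar y)$ is a local weak minimizer and $F_+$ has the Aubin property around $(\bar x,\bar y)$. For $(P_1)$ we also assume that $G_+$ has it around $(\bar x,\bar z)$. The next lemma is the argument of [10], carried out within one regime.

**Lemma 4.1.** *If at least two of the sets $Q_0$, $\operatorname{epi}F$, $\operatorname{epi}G$ are $\Sigma$-derivable, then $\Sigma$ is valid for $(P_1)$. For $(P_0)$ it suffices that one of $Q_0$, $\operatorname{epi}F$ be $\Sigma$-derivable.*

*Proof.* Let $x\in T_\Sigma(Q_0)$, $y\in D_\Sigma F_+(x)$ and $z\in D_\Sigma G_+(x)$. Take the scale supplied by the set that is not assumed derivable. It also serves for the other two. We obtain $x_j\to x$, $(x_j',y_j')\to(x,y)$ and $(x_j'',z_j'')\to(x,z)$ satisfying (1) for the respective sets.

Put $\xi_j=\bar x+r_j\bar u+\rho_jx_j$. By the Aubin properties, we can change $y_j'$ by $O(\|x_j-x_j'\|)$ and $z_j''$ by $O(\|x_j-x_j''\|)$ to get $y_j\to y$ and $z_j\to z$ with

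$$\xi_j\in Q_0,\qquad\bar y+r_j\bar v+\rho_jy_j\in F_+(\xi_j),\qquad\bar z+r_j\bar w+\rho_jz_j\in G_+(\xi_j). \tag{9}$$

If $z\in I_\Sigma(-D,\bar z,\bar w)$, then $G_+(\xi_j)$ meets $-D$ for large $j$, so $\xi_j$ is feasible. If also $y\in IT(-\operatorname{int}C,\bar v)$, then $r_j\bar v+\rho_jy_j\in-\operatorname{int}C$ for large $j$, so $F(\xi_j)$ meets $\bar y-\operatorname{int}C$. This contradicts minimality. For $(P_0)$, omit $G$. $\square$

A regime consisting of one scale satisfies the hypothesis trivially. Thus $\nu$ is defined, and it is at most the cardinality of the continuum.

**Theorem 4.1.** *Under the assumptions of this section, let $\operatorname{epi}F$ and $\operatorname{epi}G$ have boundary degrees at most $d_F$ and $d_G$ at the reference points. Put $d=d_F+d_G$, or $d=d_F$ for $(P_0)$. The spaces and the set $Q_0$ are arbitrary. Then for every direction there is $\Gamma$ of weight at most $d$ such that (5) holds for all $\Sigma\in\mathcal R(\Gamma)$. In particular,*

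$$\nu\le2J(d)+1 .$$

*Proof.* Let $\Gamma$ be the union of the sets that Proposition 3.1 gives for $F$ and $G$. Apply Remark 2.1(a), (c) and Lemma 4.1. $\square$

**Theorem 4.2.** *Under the assumptions of this section, consider $(P_0)$ with $X=\mathbb R^n$, $n\ge2$, and $\bar u\neq0$. Let $Q_0$ be closed and given by sign conditions on $s$ polynomials of degree at most $d$, where $d\ge1$. Then, with an absolute constant $c_1$,*

$$\nu\le2J\big(2^{s+1}(2d)^{n-1}\big)+1\le c_1\,2^{2s/3}(2d)^{2(n-1)/3}.$$

*Proof.* Combine Proposition 3.2, Remark 2.1(a), Lemma 4.1 and (4). $\square$

**Remark 4.1.** The direct approach of [10, Theorem 6.2] avoids derivability by differentiating the data jointly. The regimes recover the joint cone from the separate ones. Indeed, in the setting of Theorem 4.1, completeness and (9) show that the asymptotic cone of

$$\{(x,y,z)\mid x\in Q_0,\ y\in F_+(x),\ z\in G_+(x)\}$$

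is the union, over $\Sigma\in\mathcal R(\Gamma)$, of the positive multiples of

$$\{(x,y,z)\mid x\in T_\Sigma(Q_0),\ y\in D_\Sigma F_+(x),\ z\in D_\Sigma G_+(x)\}.$$

## 5 Lower Bounds

All problems in this section are of type $(P_0)$, with $Y=\mathbb R$, $C=[0,\infty)$ and a single-valued objective that is Lipschitz near $\bar x=0$. The point $(\bar x,\bar y)=(0,0)$ is a global minimizer, and $(\bar u,\bar v)=(e_1,0)$. Thus $IT(-\operatorname{int}C,\bar v)=(-\infty,0)$. In each case $e_1$ is tangent to $Q_0$ and $F(re_1)=o(r)$, so the direction is critical, as required in [10].

**Lemma 5.1.** *Let $g:\mathbb R^2\to\mathbb R$ be Lipschitz near $0$, with $g(x_1,0)=0$. In $\mathbb R^3$ put*

$$F(x)=g(x_1,x_2)-x_3,\qquad Q_0=\{x\mid x_3\le g(x_1,x_2)\}. \tag{10}$$

*A regime is not valid if it contains two scales along which $g(r_j,\rho_j)/\rho_j$ has different limits.*

*Proof.* Let the limits be $\alpha<\alpha'$; they are finite by the Lipschitz property. Put $x=(0,1,\alpha')$. Along the second scale, the points $(r_j,\rho_j,g(r_j,\rho_j))\in Q_0$ show that $x\in T_\Sigma(Q_0)$. Along the first, $F(r_je_1+\rho_jx)/\rho_j\to\alpha-\alpha'$. Hence $D_\Sigma F_+(x)$ contains a negative number, and (5) fails. $\square$

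**Theorem 5.1.** *For every $d\ge2$ there is a semialgebraic problem (10) in which $F$ is Lipschitz near the origin, $\operatorname{epi}F$ has boundary degree at most $d$ there, and*

$$\nu\ge2J(d-2)+1.$$

*Consequently, the largest value of $\nu$ under the hypotheses of Theorem 4.1 is within two of $2J(d)+1$ and equals $(3+o(1))(d/\pi)^{2/3}$.*

*Proof.* Let $N=J(d-2)$. Choose reduced fractions $\gamma_l=a_l/b_l\in(1,2)$, $1\le l\le N$, in increasing order and with $\sum a_l\le d-2$. On the quadrant $\Omega=\{x_1>0,\ x_2>0\}$ put

$$\theta_l=\frac{x_1^{a_l}}{x_1^{a_l}+x_2^{b_l}},\qquad g=x_2\prod_{l=1}^N(1+\theta_l).$$

Outside $\Omega$ put $g=x_2$.

We first check the Lipschitz property. On $\Omega\cap\{x_1<1\}$ we have $x_2\theta_l\le\min\{x_1,x_2\}$. This is clear if $x_2\le x_1$, and otherwise it follows from $\theta_l\le(x_1/x_2)^{b_l}\le x_1/x_2$. Hence $g-x_2$ tends to zero at the boundary of $\Omega$. Moreover,

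$$x_2\,\partial_1\theta_l=a_l\frac{x_2}{x_1}\theta_l(1-\theta_l),\qquad x_2\,\partial_2\theta_l=-b_l\theta_l(1-\theta_l)$$

are bounded on this convex set. So $g$ is Lipschitz near $0$.

Near the origin, the boundary of $\operatorname{epi}F$ is the graph of $F$. It lies in the zero set of the polynomial

$$(y+x_3-x_2)\Big((y+x_3)\prod_l(x_1^{a_l}+x_2^{b_l})-x_2\prod_l(2x_1^{a_l}+x_2^{b_l})\Big),$$

whose degree is $2+\sum a_l\le d$.

Along a scale $(r_j,cr_j^\beta)$ with $c>0$ and $1<\beta<2$, we have $\theta_l=\big(1+c^{b_l}r_j^{b_l(\beta-\gamma_l)}\big)^{-1}$. Therefore $g(r_j,\rho_j)/\rho_j$ has a limit $\alpha$, and

$$\alpha=2^l\ \text{ if }\ \gamma_l<\beta<\gamma_{l+1},\qquad\quad 2^{l-1}<\alpha<2^l\ \text{ if }\ \beta=\gamma_l. \tag{11}$$

Choose $2N+1$ exponents $\beta$, namely $\gamma_1,\dots,\gamma_N$ and one from each complementary interval in $(1,2)$. For each of them, a complete family has a member containing a scale of the form $(r_j,cr_j^\beta)$. By (11), the resulting limits are pairwise different, whatever the constants $c$ are. By Lemma 5.1, no valid regime contains two of these scales. Thus $\nu\ge2N+1$. The last assertion follows from Theorem 4.1 and (4). $\square$

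The bound in Theorem 4.1 does not depend on the dimension. The next theorem shows that the bound in Theorem 4.2 must depend on it, and that its exponent is exact.

**Theorem 5.2.** *There is an absolute constant $c_0>0$ with the following property. For all $n\ge2$ and $d\ge640$ there is a compact set $Q_0\subset\mathbb R^n$, given by sign conditions on ten polynomials of degree at most $d$, such that the problem with the $1$-Lipschitz objective $F=-\operatorname{dist}(\cdot,Q_0)$ satisfies*

$$\nu\ge c_0\,(d/20)^{2(n-1)/3}.$$

*Proof.* Put $m=n-1$ and $q=\lfloor(d/10)^{1/3}\rfloor$. Then $q\ge4$ and $d/20\le q^3\le d/10$.

*The set.* Write $x=(r,z,y_1,\dots,y_{m-1})$, and let $y_0$ and $y_m$ stand for $r^4$. For $1\le i\le m$ define

$$H_i=\prod_{(a,b)}\big(y_i\,z^b\,r^{4q-4}-y_{i-1}^q\,r^a\big).$$

The product runs over the digits $a,b\in\{0,\dots,q-1\}$, with the restriction $b\ge1$ when $i=1$. Each factor has degree at most $5q$, so $H=\sum H_i^2$ has degree at most $10q^3\le d$. Put

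$$S=\{0\}\cup\{x\mid0<r\le\tfrac12,\ r^2<z<r,\ H(x)=0\},$$
$$Q_0=S\cup\{(r,z,y)\mid(2r,z,y)\in S\}.$$

This description uses $|x|^2$, $r$, and four further polynomials for each of the two parts.

*Its branches.* Let $x\in S\setminus\{0\}$ and $\eta_i=y_i/r^4$. There are digits $a_i,b_i$ such that

$$\eta_0=\eta_m=1,\qquad\eta_i=\eta_{i-1}^q\,r^{a_i}z^{-b_i}\quad(1\le i\le m). \tag{12}$$

Hence $z^B=r^A$, where $A=\sum a_iq^{m-i}$ and $B=\sum b_iq^{m-i}\ge q^{m-1}$. Thus $z=r^\gamma$ with $\gamma=A/B\in(1,2)$.

It follows that $\eta_i=r^{u_i}$, where $u_0=u_m=0$ and $u_i=qu_{i-1}+a_i-\gamma b_i$. Since $|a_i-\gamma b_i|\le2(q-1)$, backward induction gives $|u_i|\le2$. Therefore $0<y_i\le r^2$.

Conversely, any allowed choice of digits with $A/B\in(1,2)$ defines, by $z=r^{A/B}$ and (12), an arc in $S$ over $0<r\le\frac12$. So $Q_0$ is a finite union of compact arcs issuing from $0$. On each of them,

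$$z=(\kappa r)^\gamma\ \text{ with }\kappa\in\{1,2\},\qquad 0\le y_i\le4r^2. \tag{13}$$

Every exponent that occurs does so with both values of $\kappa$.

Every reduced fraction $a/b\in(1,2)$ with $a<q^m$ occurs. Indeed, let $A$ be the largest multiple of $a$ less than $q^m$, and put $B=Ab/a$. Then $A\ge q^m/2$ and $B>A/2\ge q^{m-1}$, so the base-$q$ digits of $A$ and $B$ are allowed. By (3), the set $\Gamma$ of occurring exponents has at least $c_0q^{2m}$ elements.

*The regimes.* Take a complete family. For each $\gamma\in\Gamma$, one of its members contains a scale $\sigma_\gamma=(r_j,c_\gamma r_j^\gamma)$. Put

$$\Xi_\gamma=\{1/c_\gamma,\ 2^\gamma/c_\gamma\}.$$

Let $\xi>0$. A point within distance $O(\rho_j)$ of $r_je_1$ has first coordinate asymptotic to $r_j$. Hence (13) and $r_j^2\ll\rho_j$ show that, along $\sigma_\gamma$, the quotient

$$\operatorname{dist}(r_je_1+\rho_j\xi e_2,\ Q_0)/\rho_j$$

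tends to zero if $\xi\in\Xi_\gamma$, and has a positive lower limit otherwise.

Suppose that a regime $\Sigma$ contains $\sigma_\gamma$ and $\sigma_\beta$ with $\gamma\ne\beta$. The two-point sets $\Xi_\gamma$ and $\Xi_\beta$ differ, because the ratios of their elements are $2^\gamma$ and $2^\beta$. Choose $\xi\in\Xi_\gamma\setminus\Xi_\beta$. The scale $\sigma_\gamma$ shows that $\xi e_2\in T_\Sigma(Q_0)$. The scale $\sigma_\beta$ shows that $D_\Sigma F_+(\xi e_2)$ contains a negative number. Thus $\Sigma$ is not valid, and

$$\nu\ge|\Gamma|\ge c_0q^{2m}\ge c_0(d/20)^{2m/3}.\qquad\square$$

Finally, the algebraic assumptions cannot simply be omitted.

**Example 5.1.** For $0<x_1,x_2<\frac12$ put

$$g(x_1,x_2)=x_2\,\min\Big\{2,\ \max\Big\{1,\frac{\log x_2}{\log x_1}\Big\}\Big\},$$

and put $g=x_2$ elsewhere. Near the origin, $g$ is continuous, and it equals $x_2$ or $2x_2$ outside the region $0<x_1^2<x_2<x_1$. In that region $h=\log x_2/\log x_1$ lies in $(1,2)$, and

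$$\partial_1g=-\frac{x_2}{x_1}\,\frac{h}{\log x_1},\qquad\partial_2g=h+\frac1{\log x_1}$$

are bounded. Hence $g$ is Lipschitz near $0$. Along $(r_j,cr_j^\beta)$ we have $g(r_j,\rho_j)/\rho_j\to\beta$ for every $c>0$ and $\beta\in(1,2)$. By Lemma 5.1, problem (10) needs a different regime for each $\beta$. So $\nu$ is the cardinality of the continuum.

## 6 Concluding Remarks

For profile maps with the Aubin property and algebraic boundaries, asymptotic derivability can be removed from the condition of Khan and Tammer. In the worst case, one empty intersection must then be replaced by $(3+o(1))(d/\pi)^{2/3}$ of them. This number is independent of the dimension because the boundary of such an epigraph is a Lipschitz graph, whose changes of scale are governed by a single Newton polygon. General constraint sets lack this structure, and by Theorem 5.2 the number can grow exponentially with the dimension at fixed degree.

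The degree in Theorem 4.1 is that of the boundaries of the epigraphs, which may exceed the degrees needed to describe the graphs and the cones separately. We have not determined the sharp bound in terms of those separate descriptions. The leading constant in the setting of Theorem 4.2, and its dependence on $s$, also remain open.
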